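# SEPARATION APPROACH TO THE EXACT REGULARITY BOUND OF CONVEX MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Nghia obtained two ε-coderivative formulas for the exact regularity bound of a multifunction with closed convex graph between Banach spaces. This paper proves both formulas by one short argument that uses only convex separation and the convergence of Cauchy sequences. Either the residual of an inclusion can be halved by a step of the right length, or the graph can be separated from a product of two balls, and the separating functional is then the required ε-normal. The argument does not need the original assumption that the reference value is interior to the range. The Robinson–Ursescu theorem and the Ioffe–Sekiguchi covering formula follow as corollaries.

**Key Words:** metric regularity, convex multifunctions, ε-coderivatives, convex separation

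**AMS Classification:** 49J53, 49J52, 46A30

## 1 Introduction

Consider real Banach spaces $X,Y$, a multifunction $F\colon X\rightrightarrows Y$, and a point $(\bar x,\bar y)$ of its graph $\operatorname{gph}F$. One calls $F$ *metrically regular* around $(\bar x,\bar y)$ with *modulus* $K>0$ when

$$d\big(x;F^{-1}(y)\big)\le K\,d\big(y;F(x)\big)\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y),\tag{1.1}$$

where $d$ is the distance from a point to a set. The *exact regularity bound* $\operatorname{reg}F(\bar x,\bar y)$ is the infimum of these moduli. We deal with *closed convex* multifunctions, meaning that $\operatorname{gph}F$ is closed and convex. For them, the theorem of Robinson [1] and Ursescu [2] says that the bound is finite exactly when $\bar y$ is interior to the range $\operatorname{rge}F$.

Under this interiority assumption, Mordukhovich and Nghia [3, Theorem 3.1] calculated the bound by the ε-coderivative formulas (3.1) and (3.2) below. Their proof starts from the Robinson–Ursescu theorem and treats (1.1) as the minimization of a difference of convex (DC) functions. It then uses Hiriart-Urruty's criterion for global DC minimizers, Dür's condition for local ones, the ε-subdifferential sum rule, and the conjugates of two distance functions. A further argument derives the second formula from the first.

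The closest earlier result is the support-function formula of Ioffe and Sekiguchi [4], recalled in Corollary 3.3. It can be converted into (3.2), and so gives a second route to the theorem. In the account of this theory in [5, Section 7.2], approximate covering at the reference point is first transferred by convexity to neighboring points. It is then made exact by a density theorem, which rests on general regularity criteria and Ekeland's principle, and the resulting primal estimate is dualized. A third route passes through coderivative criteria at neighboring points, which are obtained from Ekeland's principle and subdifferential sum rules; see Cuong and Kruger [6].

Our goal is to prove the theorem of [3] directly from the definitions, with none of these intermediate results. The model is the classical proof, by separation and successive approximation, that a bounded operator between Banach spaces is open if its adjoint is bounded below [7, Theorem 4.13]. What we add is a choice of the set to be separated from the graph: a product of two balls with radii $Kt$ and $t$, where $t$ is half the current residual. A single separation inequality then gives both the sharp constant $K$ and ε-normality at the reference point. Thus nothing has to be transferred between base points, and the iteration ends at (1.1) itself.

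Section 2 fixes the definitions and states the separation theorem. Section 3 proves the two formulas and derives two corollaries.

We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, and $\mathbb B_{X^*}$, $S_{X^*}$ for the closed unit ball and the unit sphere of the dual space $X^*$. For quantities in $[0,\infty]$ we use the conventions $\inf\emptyset=\infty$, $\sup\emptyset=0$, $0^{-1}=\infty$, and $\infty^{-1}=0$.

## 2 Preliminaries

Let $F$ have convex graph, and let $(\bar x,\bar y)\in\operatorname{gph}F$. For $\varepsilon\ge0$, the set of *ε-normals* to the graph at this point is

$$N_\varepsilon:=\big\{(x^*,y^*)\in X^*\times Y^*\ \big|\ \langle x^*,x-\bar x\rangle+\langle y^*,y-\bar y\rangle\le\varepsilon\ \text{ for all }(x,y)\in\operatorname{gph}F\big\}.$$

The *ε-coderivatives* of $F$ and $F^{-1}$ are given by

$$D^*_\varepsilon F(\bar x,\bar y)(y^*):=\{x^*\mid(x^*,-y^*)\in N_\varepsilon\},\qquad D^*_\varepsilon F^{-1}(\bar y,\bar x)(x^*):=\{y^*\mid(-x^*,y^*)\in N_\varepsilon\},$$

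and the *norm* of the latter is

$$\|D^*_\varepsilon F^{-1}(\bar y,\bar x)\|:=\sup\big\{\|y^*\|\ \big|\ y^*\in D^*_\varepsilon F^{-1}(\bar y,\bar x)(x^*),\ x^*\in\mathbb B_{X^*}\big\}.$$

The only result quoted in the proof of the main theorem is the following geometric form of the Hahn–Banach theorem.

**Lemma 2.1 (convex separation).** *Let $G$ and $Q$ be disjoint nonempty convex subsets of a real normed space, with $\operatorname{int}Q\ne\emptyset$. Then $\sup_G\ell\le\inf_Q\ell$ for some nonzero continuous linear functional $\ell$.*

This is [7, Theorem 3.4(a)] applied to $G$ and $\operatorname{int}Q$, which is dense in $Q$.

## 3 Exact Regularity Bound via Separation

The main result is [3, Theorem 3.1] with the assumption $\bar y\in\operatorname{int}(\operatorname{rge}F)$ removed.

**Theorem 3.1 (ε-coderivative formulas for the exact regularity bound).** *Let $F\colon X\rightrightarrows Y$ be a closed convex multifunction between Banach spaces, and let $(\bar x,\bar y)\in\operatorname{gph}F$. Then the following equalities hold in $[0,\infty]$:*

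$$\operatorname{reg}F(\bar x,\bar y)=\lim_{\varepsilon\downarrow0}\|D^*_\varepsilon F^{-1}(\bar y,\bar x)\|,\tag{3.1}$$

$$\operatorname{reg}F(\bar x,\bar y)=\lim_{\varepsilon\downarrow0}\Big[\sup\big\{\|x^*\|^{-1}\ \big|\ x^*\in D^*_\varepsilon F(\bar x,\bar y)(y^*),\ y^*\in S_{Y^*}\big\}\Big].\tag{3.2}$$

**Proof.** Translate so that $(\bar x,\bar y)=(0,0)$, and put $G:=\operatorname{gph}F$. The expressions under the two limits are

$$a(\varepsilon)=\sup\big\{\|y^*\|\ \big|\ (x^*,y^*)\in N_\varepsilon,\ \|x^*\|\le1\big\},\qquad b(\varepsilon)=\sup\big\{\|x^*\|^{-1}\ \big|\ (x^*,y^*)\in N_\varepsilon,\ \|y^*\|=1\big\}.$$

Both are nondecreasing in $\varepsilon$, so the limits exist.

*Step 1: neither limit exceeds the regularity bound.* Let $K$ be a modulus; if there is none, the claim is trivial. Taking $x=0$ in (1.1), we find $r>0$ such that $d(0;F^{-1}(y))\le Kr$ whenever $\|y\|\le r$. For $(x^*,y^*)\in N_\varepsilon$ and $u\in F^{-1}(y)$ we have $\langle y^*,y\rangle\le\|x^*\|\|u\|+\varepsilon$. Taking the infimum over $u$ and then the supremum over $\|y\|\le r$ gives

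$$\|y^*\|\le K\|x^*\|+\varepsilon/r\quad\text{for all }\varepsilon\ge0,\ (x^*,y^*)\in N_\varepsilon.\tag{3.3}$$

Hence $a(\varepsilon)\le K+\varepsilon/r$ and $b(\varepsilon)\le K/(1-\varepsilon/r)$ for $\varepsilon<r$, so both limits are at most $K$.

For the reverse inequalities, let $K$ now be any real number larger than at least one of the two limits. It suffices to show that $K$ is a modulus. Choose $\varepsilon>0$ with $a(\varepsilon)<K$ or $b(\varepsilon/K)<K$. Since $K^{-1}N_\varepsilon=N_{\varepsilon/K}$, in either case

$$\text{no pair }(x^*,y^*)\in N_\varepsilon\text{ satisfies }\|x^*\|\le1\text{ and }\|y^*\|=K.\tag{3.4}$$

*Step 2: halving the residual.* We claim that if $(u,v)\in G$ and $y\in Y$ satisfy $\|u\|+K\|y\|\le\varepsilon$, then $G$ meets the set

$$Q:=\mathbb B_{Kt}(u)\times\mathbb B_t(y),\qquad\text{where }t:=\tfrac12\|v-y\|.$$

This is clear for $t=0$. If $t>0$ and $G\cap Q=\emptyset$, Lemma 2.1 provides $(x^*,y^*)\ne(0,0)$ such that

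$$\langle x^*,u'\rangle+\langle y^*,v'\rangle\le\langle x^*,u\rangle+\langle y^*,y\rangle-t\big(K\|x^*\|+\|y^*\|\big)\quad\text{for all }(u',v')\in G.\tag{3.5}$$

At $(u',v')=(u,v)$ this gives

$$t\big(K\|x^*\|+\|y^*\|\big)\le\langle y^*,y-v\rangle\le2t\|y^*\|,$$

so $K\|x^*\|\le\|y^*\|$. In particular $y^*\neq0$, and after multiplying the pair by a positive number we have $\|y^*\|=K$ and $\|x^*\|\le1$. The right-hand side of (3.5) is then at most $\|u\|+K\|y\|\le\varepsilon$. Thus $(x^*,y^*)\in N_\varepsilon$, contrary to (3.4).

*Step 3: iteration.* We verify (1.1) whenever $\|x\|+K\|y\|\le\varepsilon/2$. We may assume that $F(x)\ne\emptyset$. Take any $z\in F(x)$ and put

$$p(u,v):=\|u-x\|+K\|v-y\|.$$

Let $(u_0,v_0)\in G$ be whichever of $(0,0)$ and $(x,z)$ has the smaller value of $p$, so that

$$p(u_0,v_0)\le\min\big\{\varepsilon/2,\ K\|z-y\|\big\}.$$

If $(u_n,v_n)\in G$ and $p(u_n,v_n)\le\varepsilon/2$, then $\|u_n\|+K\|y\|\le\|u_n-x\|+\varepsilon/2\le\varepsilon$. Step 2 therefore supplies $(u_{n+1},v_{n+1})\in G$ with

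$$\|u_{n+1}-u_n\|\le\tfrac K2\|v_n-y\|,\qquad\|v_{n+1}-y\|\le\tfrac12\|v_n-y\|.\tag{3.6}$$

By the triangle inequality $p(u_{n+1},v_{n+1})\le p(u_n,v_n)$, so the construction continues for all $n$. By (3.6), $v_n\to y$ geometrically and $(u_n)$ is a Cauchy sequence. Its limit $u$ satisfies $(u,y)\in G$ because $G$ is closed. Consequently

$$d\big(x;F^{-1}(y)\big)\le\|u-x\|=p(u,y)\le p(u_0,v_0)\le K\|z-y\|.$$

Taking the infimum over $z\in F(x)$ gives (1.1). $\triangle$

The interiority assumption of [3] serves only to make the common value in (3.1) and (3.2) finite. This also follows from the theorem, by adapting the folklore derivation of the open mapping theorem from the uniform boundedness principle.

**Corollary 3.2 (Robinson–Ursescu theorem).** *In the setting of Theorem 3.1, $\operatorname{reg}F(\bar x,\bar y)<\infty$ if and only if $\bar y\in\operatorname{int}(\operatorname{rge}F)$.*

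**Proof.** Necessity follows from (1.1) with $x=\bar x$. For sufficiency, let $(\bar x,\bar y)=(0,0)$ and

$$A:=\big\{y^*\ \big|\ (x^*,y^*)\in N_1\text{ for some }x^*\in\mathbb B_{X^*}\big\}.$$

If $y\in F(x)$, then $\langle y^*,y\rangle\le1+\|x\|$ for all $y^*\in A$. Since $\operatorname{rge}F$ contains a ball centered at the origin, $A$ is pointwise bounded on $Y$. By the uniform boundedness principle it is bounded in norm. Now (3.1) gives $\operatorname{reg}F(0,0)\le a(1)=\sup_{y^*\in A}\|y^*\|<\infty$. $\triangle$

The second consequence is the formula of [4] for the *exact covering bound*, that is, the reciprocal of the regularity bound; compare [3, Corollary 3.3].

**Corollary 3.3 (Ioffe–Sekiguchi formula).** *In the setting of Theorem 3.1, let*

$$\sigma(x^*,y^*):=\sup\big\{\langle x^*,x-\bar x\rangle+\langle y^*,y-\bar y\rangle\ \big|\ (x,y)\in\operatorname{gph}F\big\}.$$

*Then*

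$$\frac1{\operatorname{reg}F(\bar x,\bar y)}=\lim_{s\downarrow0}\ \inf\Big\{\|x^*\|+\frac{\sigma(x^*,y^*)}s\ \Big|\ x^*\in X^*,\ y^*\in S_{Y^*}\Big\}.$$

**Proof.** Denote the infimum by $c(s)$. It is nonincreasing in $s$ because $\sigma\ge0$. Restricting it to pairs in $N_\varepsilon$ gives $c(s)\le b(\varepsilon)^{-1}+\varepsilon/s$, and so $c(s)\le1/\operatorname{reg}F(\bar x,\bar y)$ by (3.2). This settles the case of an infinite regularity bound.

Otherwise, let $K$ be any modulus. Applying (3.3) with $\varepsilon=\sigma(x^*,y^*)$, whenever this number is finite, gives $c(Kr)\ge1/K$. Hence $\lim_{s\downarrow0}c(s)\ge1/K$, and it remains to take the supremum over all moduli. $\triangle$

**Concluding Remarks.** In the proof of Theorem 3.1, convexity of the graph is used only for the separation in Step 2. Closedness of the graph and completeness of $X$ are used only for the limit in Step 3. The theorem therefore remains true when $Y$ is merely a normed space, whereas Corollary 3.2 uses the completeness of $Y$.

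The iteration in Step 3 is of the classical Banach–Schauder and Lyusternik–Graves type; see [8] for a systematic use of such iterations in place of Ekeland's principle. The monotonicity of $p$ is a descent inequality of the kind used in Ioffe's criterion [5, Theorem 3.1]. Measuring the distance from $(x,y)$ to points of the graph, as $p$ does, is the idea behind Thibault's graph regularity; see [5, Proposition 2.5]. None of these results is invoked above.
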